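\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\nc}{\mathrel{\mid\!\sim}}
\newcommand{\s}[1]{\mathsf{#1}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\Ax}{\mathrm{Ax}}
\newcommand{\Tab}{\mathrm{Tab}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\EXP}{\mathrm{EXPTIME}}
\newcommand{\wrt}{\mathrm{wr}}
\newcommand{\rd}{\mathrm{rd}}

\begin{document}

\title{Which logics of norms have a controlled sequent calculus?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A controlled sequent carries a set of constraints, and a derivation counts as a proof only if each of its sequents respects them. Piazza and Sabatini used this device for credulous default and deontic reasoning, and proposed several ways of extending it. We determine how far it can be extended by finitely many rule schemata. We work over classical propositional logic, identify equivalent formulas and allow auxiliary turnstiles. Norms are tuples of formulas of a fixed length, entered as axioms together with a list of their atoms. We prove that a logic of norms has such a calculus if and only if it is extensional, semimonotonic and recursively enumerable. If no rule may remove an individual constraint, the last condition becomes decidability in exponential time on explicit tables of norms. For calculi of the latter kind provability is decidable and 3-EXPTIME-complete, whereas it is 2-EXPTIME-complete when only the last sequent is checked. A single rule that removes an individual constraint can make provability undecidable, even in schematic extensions of the original rules of Piazza and Sabatini.
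\end{abstract}

\maketitle

\section{Introduction}

Whoever argues from a norm takes on the risk of its exceptions. A tenant ought to pay the rent unless the house is uninhabitable, and a witness ought to answer unless the answer would incriminate her. A long argument collects many provisos of this kind, and a proof theory for norms has to say what becomes of them: when they are checked, and when they may be forgotten.

Many answers have been given for particular logics. Bonatti and Olivetti treat the provisos of default logic as premises to be refuted \cite{BO}. Makinson and van der Torre compare input/output derivations that are constrained at the root with those constrained at every step \cite{MT01}. Later systems build a consistency check into the rules \cite{PT}, or annotate sequents with their defeasible status \cite{ABS}. In a \emph{controlled} sequent calculus \cite{DPP,PP}, the provisos travel with the sequent as a set of constraints. Piazza and Sabatini \cite{PS} give such calculi for credulous consequence in \L ukaszewicz's default logic and in a deontic extension of it. Their criterion of correctness is \emph{local}: every sequent of a proof must respect its constraints. Their notion of adequacy is \emph{strong}: the calculus for a set of norms must work for all additional premises.

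They also present the method as a general one. They add rules for practical syllogisms, free choice, dynamic permission, \emph{a fortiori} arguments and permissions as exceptions, some of which make control sets shrink. They expect calculi for disjunctive reasoning and for constrained input/output logics. Finally, they single out \emph{semimonotonicity}, the persistence of consequences when norms are added, as the property whose failure makes prioritized reasoning difficult. This raises two questions about the method as a whole. Which logics can it present? Does provability remain decidable when rules are added?

We answer both questions for finite schematic calculi over classical propositional logic, with equivalent formulas identified and auxiliary turnstiles allowed. The answers depend on how constraints are forgotten.

\begin{example}
Suppose that visitors ($a$) ought not to park ($\neg b$) unless they hold a permit ($c$). We record this as the sequent $a\mid\ \vdash_{\s O}\neg b$ with the constraint $c$, which the facts must not entail. A later inference may keep this constraint. It may instead drop \emph{all} the constraints of the sequent, as when an argument was entertained only hypothetically. Or it may remove just $c$ and add it to the facts, concluding $a,c\mid\ \vdash_{\s P}b$: visitors with a permit may park. We call an inference of the third kind \emph{selective}, and a calculus without selective rules \emph{regular}.
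\end{example}

Let norms be tuples of formulas of a fixed length. A calculus \emph{presents} a logic if, once the norms and a list of their atoms are added as axioms, it proves exactly the consequences of those norms, for arbitrary premises and conclusions. A logic is \emph{extensional} if, roughly, it gives no special status to atoms foreign to the norms. We measure its complexity on \emph{tables}, which have one bit for each possible norm over the given atoms. Our main result, Theorem \ref{main}, says that only extensional logics can be presented, and that among them the following classes are obtained exactly.

\smallskip
\begin{center}
\begin{tabular}{l|l}
\emph{Calculi} & \emph{Logics presented}\\ \hline
regular, last sequent checked & those with uniform polynomial monotone circuits\\
regular, every sequent checked & semimonotonic and in $\EXP$\\
selective rules allowed & semimonotonic and recursively enumerable
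\end{tabular}
\end{center}
\smallskip

Thus, within very generous complexity bounds, semimonotonicity is the only obstacle to a controlled calculus for an extensional logic. We also show that provability in regular calculi is decidable and $3$-$\EXP$-complete, and that exactly one of the three exponentials is due to local checking (Theorem \ref{complexity}). Decidability does not come from a subformula property: control sets are unbounded, and proofs may need exponentially many new atoms (Proposition \ref{atoms}). Our constructions use auxiliary turnstiles, but undecidability with one selective rule holds already for the sequents of \cite{PS} (Theorem \ref{original}).

The closest earlier work is in database theory. A calculus without control sets is a Datalog program with Boolean constraints. Such programs were shown to be effectively evaluable in \cite{KKR,Rev}, and Revesz \cite{Rev} proved completeness for double exponential time in the case of equality constraints. The first line of our table adapts the known relations between Datalog, monotone circuits \cite{ACY} and polynomial time \cite{Pap,DEGV}. The form of the main theorem, a preservation property together with a complexity bound, follows the characterizations of existential rules in \cite{RT,BCKRT}. Storing a computation in a context is familiar from hypothetical Datalog \cite{Bon}. To our knowledge, the treatment of control sets is new: it yields the decision procedure and the last two lines of the table.

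Section \ref{prelim} defines the calculi and the logics. Section \ref{core} proves decidability and the characterization. Section \ref{apps} draws consequences for complexity, analyticity, Cut and particular logics, and Section \ref{end} lists some open problems.

\section{Preliminary notions and results}\label{prelim}

\subsection{Schematic controlled calculi}
Formulas are built from the atoms $p_1,p_2,\ldots$ with the classical connectives, $\top$ and $\bot$. The plain turnstile $\vdash$ denotes classical consequence. \emph{Equivalent formulas are identified}, and bars denote tuples. A \emph{term} is a Boolean combination of atoms and metavariables, where metavariables range over all formulas. A \emph{side condition} is a Boolean combination of statements $t\vdash t'$ between terms.

\begin{definition}
A \emph{signature} consists of finitely many \emph{turnstiles} $\tau$, each with an arity, finitely many \emph{labels} $c$, and a term $b_{\tau,c}(\bar X)$ for each $\tau$ and $c$, called the \emph{background}. A \emph{controlled sequent} is an expression $\tau(\bar A)[\bS]$, where the \emph{control set} $\bS$ is a finite set of labelled formulas $B^c$, called \emph{constraints}. It is \emph{sound} if $b_{\tau,c}(\bar A)\nvdash B$ for every $B^c\in\bS$.
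\end{definition}

\begin{definition}\label{rule}
A \emph{calculus} is a signature with finitely many rules of the form
\[
\frac{\tau_1(\bar t_1)[\bS_1]\quad\cdots\quad\tau_m(\bar t_m)[\bS_m]}{\tau(\bar t\,)[\bS]}\ \varphi
\qquad\quad
\bS=\Big(\mathbf U\cup\bigcup_{i=1}^m\bS_i{\restriction}C_i\Big)\setminus\mathbf V .
\]
Here $m\geq0$, $\bar t$ and the $\bar t_i$ are tuples of terms, $\varphi$ is a side condition, $\mathbf U$ and $\mathbf V$ are finite sets of labelled terms, and $\bS_i{\restriction}C_i$ keeps the constraints whose label is in the set $C_i$. An instance is obtained by choosing any control sets $\bS_i$ and any values of the metavariables that satisfy $\varphi$.

A rule is \emph{selective} if $\mathbf V\neq\varnothing$. A calculus is \emph{regular} if it has no selective rule. A regular calculus is \emph{increasing} if every $C_i$ contains all labels, and \emph{control-free} if every $\mathbf U$ is empty. A calculus is \emph{pure} if no atom occurs in its rules or backgrounds.
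\end{definition}

\begin{definition}
A \emph{derivation} is a finite tree of rule instances. It is a \emph{proof} if all its sequents are sound, and a \emph{root-proof} if its last sequent is sound. We call $\tau(\bar A)$ \emph{(root-)provable} if $\tau(\bar A)[\bS]$ has a (root-)proof for some $\bS$.
\end{definition}

We often write a rule as `conclusion $\Leftarrow$ premises', followed by its side condition and by the constraints it adds or removes. Unless stated otherwise there is one label, all constraints of the premises are inherited, and backgrounds are $\top$.

\begin{example}
Let axioms $\s{Norm}(B,C,D)$ stand for defaults $\frac{B:C}{D}$, and give $\s F(G,K)$ the background $G\wedge K$. Consider the rules
\begin{align*}
&\s F(G,\top),\\
&\s F(G,K\wedge D)\Leftarrow\s F(G,K),\ \s{Norm}(B,C,D)&&\text{if }G\wedge K\vdash B,\text{ adding }\neg C,\\
&\s{Goal}(G,A)\Leftarrow\s F(G,K)&&\text{if }G\wedge K\vdash A.
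\end{align*}
A proof applies triggered defaults one after another while all their justifications remain consistent. The maximal sequences of this kind generate the modified extensions \cite{Luk,Ant}. So $\s{Goal}(G,A)$ is provable exactly when $A$ is a modified credulous consequence of $G$.
\end{example}

Three remarks relate this format to \cite{PS}.
\begin{itemize}
\item[$(A)$] The repository, antecedent and succedent of a sequent $\Pi\mid\Gamma\vdash_\times\Delta$ become the arguments $\bigwedge\Pi$, $\bigwedge\Gamma$ and $\bigvee\Delta$. The conjunction of the conclusions of the defaults applied so far is a further argument, and likewise for norms. The \emph{conditions} of a control pair also need only finitely many arguments and a side condition, since a context entails several implications exactly when it entails their conjunction. Constraints cannot be merged in this way. A constraint $B\nvdash\bigvee\Delta$ on the succedent has our form after contraposition.
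\item[$(B)$] Among the rules in \cite[Section 4]{PS}, $prsyl$ and $fcp$ add constraints. In the instances displayed there, $dp$ and $qw$ drop all the constraints of a premise, which corresponds to $C_i=\varnothing$, and $pe$ is selective. The structural rule $\sigma$, which adds an arbitrary constraint, never affects the provability of $\tau(\bar A)$: omitting its applications only makes control sets smaller.
\item[$(C)$] Identifying equivalent formulas is a real abstraction, since it hides syntactic restrictions such as the atomicity of a cut formula. Without it, derivability from finitely many schemata is undecidable for reasons unrelated to control \cite{LP}.
\end{itemize}

\subsection{Types}
Fix $n$. The \emph{pattern} of a $k$-tuple $\bar A$ under a valuation $v$ is
\[
v\langle\bar A\rangle=(v(p_1),\ldots,v(p_n),v(A_1),\ldots,v(A_k)).
\]
We write $\tp_n(\bar A)$ for the set of all patterns of $\bar A$. A \emph{type} is a subset of $\{0,1\}^{n+k}$ that projects onto $\{0,1\}^n$. A tuple $\bar t$ of terms with atoms among $p_1,\ldots,p_n$ maps a pattern $q$ of its metavariables to a pattern $\bar t(q)$ with the same first $n$ coordinates. Whether a tuple satisfies a side condition over these atoms depends only on its type.

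The next lemma is a form of L\"owenheim's general solution of Boolean equations (see \cite{MN}).

\begin{lemma}\label{generic}
Let $\Omega$ be a finite set of atoms containing $p_1,\ldots,p_n$ and the atoms of $\bar A$. Let $Q$ be a type with $\bar t[Q]=\tp_n(\bar A)$. There is a tuple $\bar D$ such that:
\begin{itemize}
\item[$(i)$] $\tp_n(\bar D)=Q$ and $\bar t(\bar D)=\bar A$;
\item[$(ii)$] if $q\in Q$ and $\bar t(q)=v\langle\bar A\rangle$, then $v'\langle\bar D\rangle=q$ for some $v'$ that agrees with $v$ on $\Omega$.
\end{itemize}
\end{lemma}

\begin{proof}
For each $a\in\tp_n(\bar A)$ choose $q_a\in Q$ with $\bar t(q_a)=a$. Take distinct atoms $\bar z$ outside $\Omega$, one for each metavariable, and define $\bar D$ by truth tables as follows. Given $v$, let $a=v\langle\bar A\rangle$ and $q=v\langle\bar z\rangle$. Put $v\langle\bar D\rangle=q$ if $q\in Q$ and $\bar t(q)=a$, and $v\langle\bar D\rangle=q_a$ otherwise. Then $\bar t(\bar D)=\bar A$ and $\tp_n(\bar D)\subseteq Q$. Setting $\bar z$ according to $q$ gives $(ii)$, which implies $Q\subseteq\tp_n(\bar D)$.
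\end{proof}

\begin{lemma}\label{invariance}
Let the atoms of a calculus be among $p_1,\ldots,p_n$. Whether $\tau(\bar A)$ is provable, or root-provable, depends only on $\tau$ and $\tp_n(\bar A)$.
\end{lemma}

\begin{proof}
Let $\bar D$ list the values of the metavariables at all nodes of a derivation of $\tau(\bar A)[\bS]$, so that $\bar A=\bar t(\bar D)$. If $\tp_n(\bar A')=\tp_n(\bar A)$, Lemma \ref{generic} gives $\bar D'$ of the same type as $\bar D$ with $\bar t(\bar D')=\bar A'$. Replacing $\bar D$ with $\bar D'$ preserves all entailments and non-entailments between terms. Hence it preserves rule instances and soundness.
\end{proof}

\subsection{Logics of norms and their tables}
Fix $r,h\geq1$. A \emph{norm} is an $r$-tuple of formulas, and a \emph{query} is an $h$-tuple, for instance a factual premise, a deontic premise and a conclusion. Defaults, obligations and permissions can be told apart by components equal to $\top$ or $\bot$. A \emph{logic} is any relation $N\nc\bar A$ between finite sets of norms and queries. It is \emph{semimonotonic} if $N\nc\bar A$ and $N\subseteq N'$ imply $N'\nc\bar A$.

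Let $F_n$ be the set of formulas over $p_1,\ldots,p_n$, and put
\[
M=|F_n|=2^{2^n}.
\]
We order $F_n$ by reading truth tables as binary numerals, so that $\bot$ is first and $\top$ is last, and we order tuples lexicographically. The \emph{$n$-code} of a query $\bar A$ lists, for each of the $2^h$ formulas $\pm A_1\wedge\cdots\wedge\pm A_h$, its strongest consequence in $F_n$. It carries the same information as $\tp_n(\bar A)$. The query itself may contain any atoms.

\begin{definition}
For $n\geq1$ and $N\subseteq F_n^r$, the \emph{$n$-table} of $(N,\bar A)$ consists of the characteristic vector of $N$, which has $M^r$ bits, and the $n$-code of $\bar A$. A set of tables is \emph{monotone} if it is closed under enlarging $N$. A logic is \emph{extensional} if, for every $n\geq1$ and $N\subseteq F_n^r$, whether $N\nc\bar A$ depends only on the $n$-table. In that case $\Tab(\nc)$ is the set of all $n$-tables, for all $n$, of pairs with $N\nc\bar A$.
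\end{definition}

A logic is extensional whenever its verdict depends only on which Boolean combinations of the formulas in $N$ and $\bar A$ are consistent. A set of tables is in $\EXP$ when it is decidable in time $2^{M^{O(1)}}$. We say that it has \emph{uniform monotone circuits} if, from $n$ and an $n$-code, one can compute in time $M^{O(1)}$ a circuit of $\wedge$-gates, $\vee$-gates and constants that decides membership from the characteristic vector.

\begin{definition}
For $N\subseteq F_n^r$, let $\Ax_n(N)$ consist of the following axioms with empty control sets, where $p_0$ stands for $\top$:
\[
\s{Norm}(\bar B)\quad(\bar B\in N),\qquad \s{Next}(p_{j-1},p_j)\quad(1\leq j\leq n),\qquad\s{Last}(p_n).
\]
A pure calculus $\cC$ \emph{presents} a logic if, for all $n\geq1$, all $N\subseteq F_n^r$ and all queries $\bar A$,
\[
N\nc\bar A\quad\Longleftrightarrow\quad\s{Goal}(\bar A)\text{ is provable in }\cC+\Ax_n(N).
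\]
By Lemma \ref{invariance}, the right-hand side depends only on the $n$-table. We say that $\cC$ \emph{defines} the set of tables for which it holds. Replacing proofs with root-proofs gives the notions \emph{root-presents} and \emph{root-defines}.
\end{definition}

\subsection{Results from complexity theory}
We use four standard facts.
\begin{itemize}
\item[(F1)] Let $R_M\subseteq\{0,\ldots,M-1\}^k$ be decidable, given $M$ and a tuple, in time $M^{O(1)}$. Then a single negation-free Datalog program defines $R_M$ for all $M$ from the successor relation and the first and last elements \cite{Pap,DEGV}.
\item[(F2)] $\EXP$ equals alternating polynomial space \cite{CKS}.
\item[(F3)] Every recursively enumerable language is accepted by a two-counter machine with one-way input. Halting is undecidable for deterministic two-counter machines without input, started with both counters at zero \cite{Min,HU}.
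\item[(F4)] Monotone circuits that test whether a bipartite graph on $M+M$ vertices has a perfect matching have size $M^{\Omega(\log M)}$ \cite{Raz}.
\end{itemize}

\section{Controlled sequent calculi for semimonotonic logics}\label{core}

\subsection{Deciding provability}
Fix a regular calculus with atoms among $p_1,\ldots,p_n$. A constraint $B$ may contain atoms that have long disappeared from the sequent. We show that it is enough to remember which patterns of the current arguments are compatible with $\neg B$.

\begin{definition}
A \emph{profile} is a triple $(\tau,P,\cR)$, where $P$ is a type for the arguments of $\tau$ and $\cR$ is a set of pairs $(c,R)$ with $c$ a label and $R\subseteq P$. It is \emph{sound} if, for each $(c,R)\in\cR$, some pattern in $R$ satisfies $b_{\tau,c}$.

Take a rule as in Definition \ref{rule} and a type $Q$ for its metavariables that satisfies $\varphi$. The corresponding \emph{step} leads from profiles $(\tau_i,\bar t_i[Q],\cR_i)$, $1\leq i\leq m$, to $(\tau,\bar t[Q],\cR)$, where $\cR$ consists of the pairs
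\begin{align}
&\big(c,\ \{\bar t(q): q\in Q,\ u(q)=0\}\big)&&\text{for }u^c\in\mathbf U,\label{new}\\
&\big(c,\ \{\bar t(q): q\in Q,\ \bar t_i(q)\in R'\}\big)&&\text{for }(c,R')\in\cR_i\text{ with }c\in C_i.\label{old}
\end{align}
The \emph{reachable} profiles form the least set closed under the steps whose result is sound.
\end{definition}

\begin{lemma}\label{abstract}
If $\tau(\bar A)[\bS]$ has a proof, there is a reachable profile $(\tau,\tp_n(\bar A),\cR)$ with the following property: for each $(c,R)\in\cR$ there is $B^c\in\bS$ such that $v(B)=0$ implies $v\langle\bar A\rangle\in R$.
\end{lemma}

\begin{proof}
We use induction on the proof. Let $\bar D$ be the values of the metavariables in its last rule, and let $Q=\tp_n(\bar D)$. Apply the corresponding step to the profiles that the inductive hypothesis gives for the premises.

For a pair of the form \eqref{new}, take $B=u(\bar D)$. For a pair $(c,R)$ of the form \eqref{old}, take the constraint $B^c\in\bS_i$ associated with $(c,R')$. It belongs to $\bS$, since $c\in C_i$ and the rule is not selective. If $v(B)=0$, then $q=v\langle\bar D\rangle$ satisfies $\bar t_i(q)\in R'$, so $v\langle\bar A\rangle=\bar t(q)\in R$.

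In either case, soundness of $\tau(\bar A)[\bS]$ gives a valuation that satisfies $b_{\tau,c}(\bar A)$ and falsifies $B$. Its pattern lies in $R$. So the new profile is sound, and hence reachable.
\end{proof}

\begin{lemma}\label{concrete}
Let $(\tau,\tp_n(\bar A),\cR)$ be reachable, and let $\Omega$ be a finite set of atoms containing $p_1,\ldots,p_n$ and the atoms of $\bar A$. Then some $\tau(\bar A)[\bS]$ has a proof, where for each $B^c\in\bS$ there is $(c,R)\in\cR$ such that
\begin{equation}\label{free}
\text{every $v$ with $v\langle\bar A\rangle\in R$ agrees on $\Omega$ with a valuation falsifying $B$.}
\end{equation}
\end{lemma}

\begin{proof}
We use induction on the generation of the profile, for all $\bar A$ and $\Omega$ at once. Suppose that its last step uses the type $Q$. Choose $\bar D$ by Lemma \ref{generic}, and let $\Omega'$ consist of $\Omega$ and the atoms of $\bar D$. The tuple $\bar t_i(\bar D)$ has type $\bar t_i[Q]$, so the inductive hypothesis, applied with $\Omega'$, gives a proof of some $\tau_i(\bar t_i(\bar D))[\bS_i]$. The instance $\bar D$ of the rule yields a derivation of $\tau(\bar A)[\bS]$.

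If $B=u(\bar D)$ is a new constraint, take the pair \eqref{new}; then \eqref{free} follows from Lemma \ref{generic}$(ii)$. Suppose that $B^c$ is inherited from premise $i$, where it is associated with $(c,R')$. Take the corresponding pair $(c,R)$ in \eqref{old}, and let $v\langle\bar A\rangle\in R$. Pick $q\in Q$ with $\bar t(q)=v\langle\bar A\rangle$ and $\bar t_i(q)\in R'$. By Lemma \ref{generic}$(ii)$, some $v'$ agrees with $v$ on $\Omega$ and has $v'\langle\bar D\rangle=q$. Then $v'\langle\bar t_i(\bar D)\rangle\in R'$, so $v'$ agrees on $\Omega'$ with a valuation falsifying $B$. This proves \eqref{free}.

Finally, the profile is sound, so each such $R$ contains a pattern $v\langle\bar A\rangle$ that satisfies $b_{\tau,c}$. By \eqref{free}, $b_{\tau,c}(\bar A)\nvdash B$. Thus the last sequent is sound, and the derivation is a proof.
\end{proof}

\begin{theorem}\label{decidable}
Given a regular calculus, a turnstile $\tau$ and a tuple $\bar A$, one can decide in triple exponential time whether $\tau(\bar A)$ is provable. The set of tables defined by a pure regular calculus is in $\EXP$.
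\end{theorem}

\begin{proof}
By Lemmas \ref{abstract} and \ref{concrete}, $\tau(\bar A)$ is provable exactly when some profile $(\tau,\tp_n(\bar A),\cR)$ is reachable. Let $k$ bound the arities and the number of metavariables in a rule, and let $\ell$ be the number of labels. There are at most $K=M^{2^k}$ sets of patterns of each arity, and hence at most $K2^{\ell K}$ profiles for each turnstile. We compute the reachable ones by saturation, trying in each round all rules, types and tuples of profiles.

After renaming atoms, $n$, $k$, $\ell$ and the number of premises of a rule are bounded by the size of the input, so the time is triple exponential. For $\cC+\Ax_n(N)$ with $\cC$ fixed, all these parameters except $n$ are constant, and the time is $2^{M^{O(1)}}$.
\end{proof}

\subsection{Reading a table}
We now turn from upper bounds to constructions. The rules of this subsection are pure and control-free, and provability refers to them together with $\Ax_n(N)$.

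\begin{lemma}\label{order}
There are rules under which $\s{Succ}(X,Y)$ is provable exactly when $Y$ is the successor of $X$ in $F_n$, $\s{El}(X)$ exactly when $X\in F_n$, and $\s{Code}(\bar A,\bar Z)$ exactly when $\bar Z$ is the $n$-code of $\bar A$.
\end{lemma}

\begin{proof}
Write $[L,X,Y]$ for $(L\wedge X)\vee(\neg L\wedge Y)$. The map $(X,Y)\mapsto[p_j,X,Y]$ is an order isomorphism from $F_{j-1}^2$ to $F_j$, where $F_0=\{\bot,\top\}$. Take the rules
\begin{align*}
&\s S(\top,\bot,\top),\qquad \s I(L,X)\Leftarrow\s S(L,X,Y),\qquad\s I(L,Y)\Leftarrow\s S(L,X,Y),\\
&\s S(L',[L',Z,X],[L',Z,Y])\Leftarrow\s{Next}(L,L'),\ \s I(L,Z),\ \s S(L,X,Y),\\
&\s S(L',[L',X,\top],[L',Y,\bot])\Leftarrow\s{Next}(L,L'),\ \s S(L,X,Y),\\
&\s P(\top,\bot,\bot),\qquad\s P(\top,X,\top)\quad\text{if }X\nvdash\bot,\\
&\s P(L',X,[L',Y,Z])\Leftarrow\s{Next}(L,L'),\ \s P(L,X\wedge L',Y),\ \s P(L,X\wedge\neg L',Z).
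\end{align*}
By induction on $j\leq n$, $\s S(p_j,\cdot,\cdot)$ is the successor relation of $F_j$, $\s I(p_j,\cdot)$ is membership in $F_j$, and $\s P(p_j,X,Y)$ holds exactly when $Y$ is the strongest consequence of $X$ in $F_j$. A premise $\s{Last}(L)$ selects $j=n$, which gives $\s{Succ}$ and $\s{El}$. The rule for $\s{Code}$ has, in addition, one $\s P$-premise for each formula $\pm A_1\wedge\cdots\wedge\pm A_h$.
\end{proof}

Let $k\geq\max(r,2^h)$. The \emph{$k$-word} of the $n$-table of $(N,\bar A)$ has one letter for each position $\bar X\in F_n^k$. This letter consists of four bits, which say whether $\bar X$ is a norm of $N$ padded on the left with $\bot$, whether it is the code of $\bar A$ padded in the same way, whether it is the first position $\bar\bot$, and whether it is the last position $\bar\top$.

\begin{lemma}\label{letters}
For each such $k$ there are rules under which:
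\begin{itemize}
\item[$(i)$] $\s{Cyc}(\bar X,\bar Y)$ is provable exactly when $\bar Y$ immediately follows $\bar X$ in $F_n^k$, with $\bar\bot$ following $\bar\top$;
\item[$(ii)$] $\s{Letter}_a(\bar A,\bar X)$ is provable exactly when $\bar X\in F_n^k$ and $a$ is the letter at $\bar X$ of the $k$-word of $(N,\bar A)$, possibly with its first bit lowered to $0$.
\end{itemize}
The words obtained by choosing a provable letter at each position are therefore the $k$-words of the pairs $(N',\bar A)$ with $N'\subseteq N$.
\end{lemma}

\begin{proof}
For $(i)$, take the axiom $\s{Cyc}(\bar\top,\bar\bot)$. For each length of $\bar Z$ below $k$, take also a rule which lets $(\bar Z,Y,\bar\bot)$ follow $(\bar Z,X,\bar\top)$, with premises $\s{Succ}(X,Y)$ and $\s{El}(Z_j)$. For $(ii)$, use the premises $\s{Code}(\bar A,\bar Z)$ and $\s{El}(X_j)$, and check the last three bits of $a$ by a side condition. If the first bit is $1$, check the padding too and add the premise $\s{Norm}(X_{k-r+1},\ldots,X_k)$.
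\end{proof}

\subsection{Control at the root}

\begin{proposition}\label{levelone}
The following are equivalent for a set $\cT$ of tables:
\begin{itemize}
\item[$(a)$] $\cT$ is root-defined by a pure regular calculus;
\item[$(b)$] $\cT$ is defined by a pure control-free calculus;
\item[$(c)$] $\cT$ has uniform monotone circuits.
\end{itemize}
\end{proposition}

\begin{proof}
$(a)\Rightarrow(b)$. We carry the query $\bar Z$ through the derivation and check each constraint at the moment when it is introduced. For every turnstile $\tau$ and set $C$ of labels, introduce a turnstile $\tau^C$ with $h$ extra arguments. For each $C$, replace each rule with
\[
\tau^C(\bar t,\bar Z)\Leftarrow\tau_1^{C\cap C_1}(\bar t_1,\bar Z),\ \ldots,\ \tau_m^{C\cap C_m}(\bar t_m,\bar Z).
\]
The side condition consists of $\varphi$ and of $b_{\s{Goal},c}(\bar Z)\nvdash u$ for all $u^c\in\mathbf U$ with $c\in C$. Add $\tau^C(\bar X,\bar Z)\Leftarrow\tau(\bar X)$ for the three turnstiles of $\Ax_n(N)$. By induction on derivations, $\tau^C(\bar A,\bar Z)$ is provable exactly when the old calculus derives some $\tau(\bar A)[\bS]$ with $b_{\s{Goal},c}(\bar Z)\nvdash B$ for all $B^c\in\bS{\restriction}C$. It remains to add $\s{Goal}(\bar Z)\Leftarrow\s{Goal}^C(\bar Z,\bar Z)$, with $C$ the set of all labels.

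$(b)\Rightarrow(a)$. All control sets are empty, so every derivation is a proof.

$(b)\Rightarrow(c)$. All reachable profiles have $\cR=\varnothing$. So there are $M^{O(1)}$ relevant profiles and steps, and saturation takes $M^{O(1)}$ rounds. Use an $\vee$-gate for each profile and round, and an $\wedge$-gate for each step and round. The input bit for a norm $\bar B$ feeds the profile of the axiom $\s{Norm}(\bar B)$. The output is the last gate for $(\s{Goal},\tp_n(\bar A),\varnothing)$.

$(c)\Rightarrow(b)$. We may assume that gates have fan-in two and are numbered by tuples in $F_n^k$, for a fixed $k$. The relations that describe the gates, wires, inputs and output of the circuit for a code $\bar Z$ are decidable in time $M^{O(1)}$. By (F1) and Lemma \ref{order} they are defined by pure control-free rules, with all variables guarded by $\s{El}$. Further rules derive that a gate is true: an input gate from the corresponding premise $\s{Norm}(\bar B)$, the constant $1$ outright, an $\wedge$-gate from both predecessors and an $\vee$-gate from either. Infer $\s{Goal}(\bar A)$ from $\s{Code}(\bar A,\bar Z)$ and the truth of the output gate for $\bar Z$.
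\end{proof}

\subsection{Control at every sequent}
In an increasing calculus, a constraint is tested against every background between the node that introduces it and the root. We use these tests as a memory: backgrounds write, and constraints read.

Let $\Sigma$ be a finite alphabet. Let $\bar E$ be a tuple with components $E_1,\ldots,E_k$ and one further component $E_\gamma$ for each $\gamma\in\Sigma$. Put
\begin{gather*}
\kappa=\bigwedge_{i=1}^k(E_i\leftrightarrow X_i),\qquad s_\gamma=E_\gamma\wedge\bigwedge_{\beta\in\Sigma\setminus\{\gamma\}}\neg E_\beta,\\
\wrt(\bar E,\bar X,\gamma)=\kappa\wedge s_\gamma,\qquad\rd(\bar E,\bar X,\gamma)=\kappa\wedge\neg s_\gamma.
\end{gather*}

\begin{lemma}\label{memory}
\leavevmode
\begin{itemize}
\item[$(i)$] For all tuples of formulas $\bar E,\bar X$ and all $\gamma\neq\gamma'$, $\wrt(\bar E,\bar X,\gamma)\vdash\rd(\bar E,\bar X,\gamma')$.
\item[$(ii)$] Let $\bar E$ and $\bar E'$ be tuples of distinct atoms other than $p_1,\ldots,p_n$, either equal or disjoint, and let $\bar X,\bar X'\in F_n^k$. If $\wrt(\bar E,\bar X,\gamma)\vdash\rd(\bar E',\bar X',\gamma')$, then $\bar E=\bar E'$, $\bar X=\bar X'$ and $\gamma\neq\gamma'$. Moreover, $\top\nvdash\rd(\bar E',\bar X',\gamma')$.
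\end{itemize}
\end{lemma}

\begin{proof}
Part $(i)$ holds because $s_\gamma\vdash\neg s_{\gamma'}$. In $(ii)$, any values of $p_1,\ldots,p_n$ extend to a model of $\wrt(\bar E,\bar X,\gamma)$ by a choice of values for $\bar E$. If $\bar E'$ is disjoint from $\bar E$, we can then falsify $E'_1\leftrightarrow X'_1$; this choice also proves the last claim. If $\bar E=\bar E'$ and $X_i\neq X'_i$, start with values of $p_1,\ldots,p_n$ that separate $X_i$ from $X'_i$. The resulting model falsifies $E_i\leftrightarrow X'_i$. Finally, every model of $\wrt(\bar E,\bar X,\gamma)$ falsifies $\rd(\bar E,\bar X,\gamma)$.
\end{proof}

\begin{proposition}\label{leveltwo}
Every monotone set $\cT$ of tables in $\EXP$ is defined by a pure increasing calculus with one label.
\end{proposition}

\begin{proof}
By (F2), $\cT$ is accepted in alternating space $M^{O(1)}$. So for large enough $k$ there is an alternating machine which, started on the $k$-word of a table, uses only the $M^k$ input cells and accepts exactly when the table is in $\cT$.

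We put the machine in the usual normal form. A configuration is a map $H:F_n^k\to\Sigma$, with the state written in the scanned cell. The initial configuration is obtained from the input by a letterwise map $\iota$, which is possible because the two ends are marked. Every configuration has two successors, possibly equal, and halting configurations are their own successors. For $i=0,1$, the $i$-th successor is obtained by applying a map $f_i:\Sigma^3\to\Sigma$ to each cell and its two cyclic neighbours. The modes $\mu\in\{\exists,\forall\}$ alternate, starting with $\exists$. The \emph{winning} pairs $(H,\mu)$ are generated inductively. A pair wins if $H$ contains an accepting symbol, or if $\mu=\exists$ and some successor wins in mode $\forall$, or if $\mu=\forall$ and both successors win in mode $\exists$. The input is accepted when the initial pair wins.

\smallskip
\emph{The calculus.} A tuple $\bar E$ serves as the name of a configuration. We give $\s{Load}_\gamma(\bar A,\bar E,\bar X)$ the background $\wrt(\bar E,\bar X,\gamma)$, and $\s{Step}^\mu_{i,\gamma}(\bar E,\bar E',\bar X)$ the background $\wrt(\bar E',\bar X,\gamma)$. To the rules of Lemma \ref{letters} we add the following, for all values of the indices. The computation runs from the root upwards.
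\begin{align*}
\s{Goal}(\bar A)&\Leftarrow\s{Load}_\gamma(\bar A,\bar E,\bar\bot),\\
\s{Load}_{\iota(a)}(\bar A,\bar E,\bar X)&\Leftarrow\s{Letter}_a(\bar A,\bar X),\ \s{Cyc}(\bar X,\bar Y),\ \s{Load}_\gamma(\bar A,\bar E,\bar Y)\quad\text{if }\bar X\neq\bar\top,\\
\s{Load}_{\iota(a)}(\bar A,\bar E,\bar\top)&\Leftarrow\s{Letter}_a(\bar A,\bar\top),\ \s{Win}_\exists(\bar E),\\
\s{Win}_\mu(\bar E)&\Leftarrow\s{Cyc}(\bar X,\bar Y)\quad\text{adding }\rd(\bar E,\bar X,\gamma),\text{ for $\gamma$ accepting},\\
\s{Win}_\exists(\bar E)&\Leftarrow\s{Step}^\forall_{i,\gamma}(\bar E,\bar E',\bar\bot),\\
\s{Win}_\forall(\bar E)&\Leftarrow\s{Step}^\exists_{0,\gamma}(\bar E,\bar E',\bar\bot),\ \s{Step}^\exists_{1,\gamma'}(\bar E,\bar E'',\bar\bot).
\end{align*}
Whenever $\gamma=f_i(\beta^-,\beta,\beta^+)$, we also take the rule
\[
\s{Step}^\mu_{i,\gamma}(\bar E,\bar E',\bar X)\Leftarrow\s{Cyc}(\bar W,\bar X),\ \s{Cyc}(\bar X,\bar Y),\ \s{Step}^\mu_{i,\gamma'}(\bar E,\bar E',\bar Y)\quad\text{if }\bar X\neq\bar\top,
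\]
and its variant for $\bar X=\bar\top$, whose last premise is $\s{Win}_\mu(\bar E')$. Both add the constraints
\[
\rd(\bar E,\bar W,\beta^-),\qquad\rd(\bar E,\bar X,\beta),\qquad\rd(\bar E,\bar Y,\beta^+).
\]

\smallskip
\emph{From proofs to computations.} Consider a proof of $\s{Goal}(\bar A)$. Say that a node \emph{stores $H$ under $\bar E$} if, for every $\bar X\in F_n^k$, some node on its path to the root has the background $\wrt(\bar E,\bar X,H(\bar X))$. In that case,
\begin{equation}\label{truthful}
\text{every $\rd(\bar E,\bar X,\gamma)$ with $\bar X\in F_n^k$ added at or above the node has $\gamma=H(\bar X)$.}
\end{equation}
Indeed, the constraint is inherited by a node with background $\wrt(\bar E,\bar X,H(\bar X))$. That node is sound, so Lemma \ref{memory}$(i)$ excludes $\gamma\neq H(\bar X)$.

We claim that if a node $\s{Win}_\mu(\bar E)$ stores $H$ under $\bar E$, then $(H,\mu)$ wins. We use induction on the height of its subproof. If the node comes from the first $\s{Win}$-rule, then $H$ contains an accepting symbol by \eqref{truthful}. Otherwise, each of its premises starts a chain of $\s{Step}$-nodes, with fixed $i$ and $\bar E'$, that passes through all positions and ends in a $\s{Win}$-node of the other mode. By \eqref{truthful}, the symbols $\beta^-,\beta,\beta^+$ used along the chain are those of $H$. So the $\s{Win}$-node at its end stores the $i$-th successor of $H$ under $\bar E'$, and the inductive hypothesis proves the claim.

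By Lemma \ref{letters}, the chain of $\s{Load}$-nodes above the root writes the initial configuration for some $(N',\bar A)$ with $N'\subseteq N$. By the claim, the table of this pair is in $\cT$. By monotonicity, so is the table of $(N,\bar A)$.

\smallskip
\emph{From computations to proofs.} Suppose that the table of $(N,\bar A)$ is in $\cT$, and take a finite tree witnessing that the initial pair wins. Name its nodes by pairwise disjoint tuples $\bar E$ of distinct new atoms, and let $H_{\bar E}$ be the configuration named by $\bar E$. Following the tree gives a derivation of $\s{Goal}(\bar A)$. Each of its backgrounds is $\top$ or has the form $\wrt(\bar E,\bar X,H_{\bar E}(\bar X))$, and each of its constraints has the form $\rd(\bar E',\bar X',H_{\bar E'}(\bar X'))$. By Lemma \ref{memory}$(ii)$, no such background entails such a constraint. Hence the derivation is a proof.
\end{proof}

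\subsection{Selective control}
A selective rule lets a proof go through its constraints one at a time, and so compare formulas that were chosen far apart.

\begin{proposition}\label{levelthree}
Every monotone, recursively enumerable set $\cT$ of tables is defined by a pure calculus with one label and one selective rule.
\end{proposition}

\begin{proof}
Fix $k\geq\max(r,2^h)$. By (F3), some two-counter machine accepts the $k$-word of a table exactly when the table is in $\cT$. Since the last letter is marked, we may assume that the machine accepts only after reading it and never reads beyond it.

The sequent $\s{Run}_q(\bar A,\bar X,U_1,U_2)$ represents the state $q$, the input position $\bar X$ and the two counters. We start with the axiom $\s{Run}_{q_0}(\bar A,\bar\bot,\bot,\bot)$. Each transition becomes a rule from the old state to the new one, as follows.
\begin{itemize}
\item[$-$] Reading $a$ has the extra premises $\s{Letter}_a(\bar A,\bar X)$ and $\s{Cyc}(\bar X,\bar Y)$, and replaces $\bar X$ with $\bar Y$.
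\item[$-$] An increment replaces $U_j$ with $U_j\vee D$, provided that $D\nvdash\bot$ and $D\vdash\neg U_j$. It adds the constraint $\neg D$.
\item[$-$] A decrement replaces $U_j$ with $U_j\wedge\neg D$, provided that $D\nvdash\bot$ and $D\vdash U_j$. It adds the constraint $\neg D$.
\item[$-$] A zero test has the side condition $U_j\vdash\bot$.
\end{itemize}
We give $\s{Goal}$ the background $\bot$ and finish with the rules
\begin{align*}
\s{Clear}(\bar A,\top)&\Leftarrow\s{Run}_q(\bar A,\bar X,U_1,U_2)&&\text{for $q$ accepting},\\
\s{Clear}(\bar A,G\wedge B)&\Leftarrow\s{Clear}(\bar A,G)&&\text{if }\neg B\vdash G,\text{ removing }B,\\
\s{Goal}(\bar A)&\Leftarrow\s{Clear}(\bar A,G).
\end{align*}

Consider a proof of $\s{Goal}(\bar A)$, and call \emph{units} the formulas $D$ used in its increments and decrements. The last control set is empty, since its background is $\bot$. So $\neg D$ is removed for each unit $D$. At that moment $D\vdash G$, and $G$ entails all constraints removed earlier. Hence distinct units are mutually inconsistent, while each unit is consistent. By induction along the run, each $U_j$ is the disjunction of a unique set of units. An increment adds exactly one unit to this set, a decrement removes exactly one, and a zero test succeeds only if the set is empty. The proof therefore describes an accepting run on the $k$-word of some $(N',\bar A)$ with $N'\subseteq N$, and monotonicity applies.

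Conversely, take an accepting run on the $k$-word of $(N,\bar A)$, and let $m$ bound its counter values. Simulate it with $m$ consistent and mutually inconsistent formulas as units, and then remove the constraints that were added. No constraint is a tautology, and the last control set is empty, so all sequents are sound.
\end{proof}

\subsection{The characterization}
We can now prove the main result.

\begin{theorem}\label{main}
Let $\nc$ be a logic whose norms and queries are tuples of fixed lengths.
\begin{itemize}
\item[$(i)$] It is root-presented by a pure regular calculus if and only if it is extensional and $\Tab(\nc)$ has uniform monotone circuits. In that case it is presented by a control-free calculus.
\item[$(ii)$] It is presented by a pure regular calculus if and only if it is extensional and semimonotonic, and $\Tab(\nc)$ is in $\EXP$. In that case an increasing calculus with one label suffices.
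\item[$(iii)$] It is presented by a pure calculus if and only if it is extensional and semimonotonic, and $\Tab(\nc)$ is recursively enumerable. In that case one label and one selective rule suffice.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{invariance}, a pure calculus (root-)presents $\nc$ exactly when $\nc$ is extensional and the calculus (root-)defines $\Tab(\nc)$. So $(i)$ follows from Proposition \ref{levelone}.

Any two finite sets of norms lie in a common $F_n^r$. Hence an extensional logic is semimonotonic exactly when its set of tables is monotone. The set defined by a calculus is monotone, because proofs survive the addition of axioms. It is recursively enumerable, because proofs can be recognized effectively, and for a regular calculus it is in $\EXP$ by Theorem \ref{decidable}. This proves necessity in $(ii)$ and $(iii)$. Sufficiency follows from Propositions \ref{leveltwo} and \ref{levelthree}.
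\end{proof}

\section{The scope and the cost of control: applications}\label{apps}

\subsection{The cost of local soundness}

\begin{theorem}\label{complexity}
Given a calculus and $\tau(\bar A)$ as input:
\begin{itemize}
\item[$(i)$] root-provability in regular calculi is $2$-$\EXP$-complete;
\item[$(ii)$] provability in regular calculi is $3$-$\EXP$-complete;
\item[$(iii)$] provability in arbitrary calculi is complete for the recursively enumerable sets.
\end{itemize}
Each lower bound holds for a fixed pure calculus, with only $\Ax_n(N)$ varying. This calculus is increasing in $(ii)$ and has one selective rule in $(iii)$.
\end{theorem}

\begin{proof}
The upper bound in $(ii)$ is Theorem \ref{decidable}, and the one in $(iii)$ is immediate. For $(i)$, the translation $(a)\Rightarrow(b)$ of Proposition \ref{levelone} applies to any regular calculus and any final turnstile. It produces exponentially many control-free rules of polynomial size. These have doubly exponentially many profiles and steps, so saturation takes double exponential time.

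For the lower bounds take $r=2$ and $h=1$. For $w\in\{\bot,\top\}^n$ put $N_w=\{(p_i,w_i):1\leq i\leq n\}$. Given a language $L\subseteq\{\bot,\top\}^+$, let $\cT_L$ consist of the $n$-tables with $N_w\subseteq N$ for some $w\in L$ of length $n$. This set is monotone. The $n$-table of $(N_w,\top)$ belongs to it exactly when $w\in L$, and $\Ax_n(N_w)$ is computable from $w$ in polynomial time.

By padding, there are a $2$-$\EXP$-hard language decidable in time $O(M)$ and a $3$-$\EXP$-hard language decidable in time $O(2^M)$, where $M=2^{2^n}$ and $n$ is the input length. For the first, $\cT_L$ has uniform monotone circuits, namely disjunctions of at most $2^n$ conjunctions. For the second, $\cT_L$ is in $\EXP$. If $L$ is a complete recursively enumerable set, $\cT_L$ is recursively enumerable. Now apply Propositions \ref{levelone}, \ref{leveltwo} and \ref{levelthree}.
\end{proof}

Local checking adds expressive power even among logics whose tables are easy to decide.

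\begin{example}[Matching]
Let $N\nc A$ hold when $A=p_1\wedge\cdots\wedge p_j$ for some $j\geq1$ and $N$ includes the graph of a permutation of $F_j$. If $N\subseteq F_n^2$, this requires $j\leq n$, so the logic is extensional. It is semimonotonic, and its tables are decidable in polynomial time. Hence an increasing calculus presents it. For $A=p_1\wedge\cdots\wedge p_n$, however, its verdict is the perfect matching function on $M+M$ vertices. By (F4) and Theorem \ref{main}$(i)$, no regular calculus root-presents it. The same function separates Datalog from monotone polynomial time in \cite{ACY}.
\end{example}

In general, proofs cannot be confined to the atoms of the problem, or even to polynomially many atoms.

\begin{proposition}\label{atoms}
There is a pure increasing calculus $\cC$ such that $\s{Goal}(\top)$ is provable in $\cC+\Ax_n(\varnothing)$ for every $n\geq1$, but each of its proofs contains at least $2^n-O(1)$ atoms.
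\end{proposition}

\begin{proof}
Apply the construction of Proposition \ref{leveltwo} to a deterministic machine that counts in binary through $2^M$ values and then accepts. Every proof has a branch on which at least $2^M$ distinct configurations are stored and then read in full. Two of them cannot be stored under the same tuple $\bar E$: by \eqref{truthful}, the symbols read from the later one would also be those of the earlier one. If $\bar E$ has length $e$ and the proof contains $d$ atoms, there are at most $2^{e2^d}$ such tuples. Therefore $e2^d\geq M$, that is, $d\geq2^n-\log_2e$.
\end{proof}

\subsection{A selective rule over the original sequents}
The next result uses neither auxiliary turnstiles nor the identification of equivalent formulas. It concerns the sequents $\Pi\mid\Gamma\vdash_{\s O}\Delta$ of \cite{PS}, with the logical axioms and the structural and logical rules of \cite[Figure 3]{PS}. We call these the \emph{classical rules}, and we need only the following properties.
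\begin{itemize}
\item[$-$] A valuation that falsifies the part $\Gamma\vdash\Delta$ of a conclusion falsifies that of some premise. In particular, it falsifies no axiom.
\item[$-$] The repository $\Pi$ and the control set of a conclusion include those of each premise.
\item[$-$] In the absence of defaults and extra-logical axioms, a factual constraint $B$ is respected exactly when $\Pi\nvdash B$.
\end{itemize}

\begin{theorem}\label{original}
The following problem is undecidable. Given finitely many schematic extra-logical rules with classical side conditions, exactly one of which removes a constraint, do they prove a given sequent with empty control pair when added to the classical rules?
\end{theorem}

\begin{proof}
Take a two-counter machine without input that empties its counters before halting. Choose consistent, mutually inconsistent formulas $R_0,R_1,R_2$. Choose an atom $g_q$ for each state $q$ and for two extra states $*$ and $\dagger$. Write $\langle\Pi,q\rangle$ for $\Pi\mid\ \vdash_{\s O}g_q$, and read $\Pi$ as a conjunction. All constraints are factual and are inherited. The extra-logical rules are as follows.
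\begin{itemize}
\item[$-$] $\langle R_0,q_0\rangle$ is an axiom.
\item[$-$] An increment of counter $j$ is a move from $0$ to $j$, and a decrement is a move from $j$ to $0$. A \emph{move from $i$ to $j$} leads from $\langle\Pi,q\rangle$ to $\langle(\Pi\wedge\neg D)\vee(D\wedge R_j),q'\rangle$ and adds the constraint $\neg D$. It requires that $D\wedge R_i\vdash\Pi$ and that $D$ be consistent with each of $R_0,R_1,R_2$.
\item[$-$] A zero test of counter $j$ leads from $\langle\Pi,q\rangle$ to $\langle\Pi,q'\rangle$ if $\Pi\vdash\neg R_j$.
\item[$-$] If $q$ is the halting state and $R_0\vdash\Pi$, then $\langle\Pi,q\rangle$ yields $\langle\top,*\rangle$.
\item[$-$] If $\neg B\vdash\Pi$, then $\langle\Pi,*\rangle$ yields $\langle\Pi\wedge B,*\rangle$ with the constraint $B$ removed.
\item[$-$] $\langle\Pi,*\rangle$ yields $\langle\top,\dagger\rangle$.
\end{itemize}
Like $pe$, the selective rule moves a constraint into the repository. We show that $\langle\top,\dagger\rangle$ has a proof with empty control pair exactly when the machine halts.

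If it halts, take sufficiently many consistent, mutually inconsistent formulas $D$ in new atoms. Simulate the run with them, and then remove the constraints. Whenever $\neg D$ is in the control set, the repository is consistent with $D$. So the derivation is a proof.

Conversely, take a proof, and consider any sequent $\langle\Pi,q\rangle$ in it. Make $g_q$ false and all other state atoms true, and follow falsified premises upwards through the classical rules. We reach the conclusion of an extra-logical rule, and its state must be $q$. Starting from the root and repeating this argument, we obtain a chain of extra-logical inferences that begins with the axiom. Between two consecutive inferences the state is unchanged, the repository can only become stronger, and the control set can only grow.

Call \emph{units} the formulas $D$ used in the moves of this chain. All their constraints are removed, so distinct units are mutually inconsistent, as in Proposition \ref{levelthree}. In the part of the chain before state $*$, say that a unit $D$ is \emph{at $j$} if $D\wedge R_j\vdash\Pi$. Initially every unit is at $0$ only. A move from $i$ to $j$ requires its unit to be at $i$, leaves it at $j$ only, and does not affect the other units. Strengthening $\Pi$ may deprive a unit of its position, but such a unit never regains one. Since all units are at $0$ when the halting rule is applied, this never happens. So the numbers of units at $1$ and $2$ change exactly as the counters do, and a zero test succeeds only when the corresponding number is zero. The chain thus describes a halting run, and (F3) completes the proof.
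\end{proof}

\subsection{Admissibility of Cut}
When a calculus is extended, one would like to check that its structural properties survive. For regular calculi this can be done at the level of the consequence relation, but not in general at the level of control sets.

Call a rule \emph{admissible} if adding it does not enlarge the set of controlled sequents, control sets included, that have a proof. For a binary turnstile $\s{Der}$, \emph{Cut} is the rule
\[
\frac{\s{Der}(G,A\vee B)[\bS_1]\qquad\s{Der}(G,A\vee\neg B)[\bS_2]}{\s{Der}(G,A)[\bS_1\cup\bS_2]}.
\]
Only its instances with a sound conclusion can occur in a proof.

\begin{theorem}
\leavevmode
\begin{itemize}
\item[$(i)$] Given a regular calculus, one can decide every first-order statement about formulas that is built from the Boolean operations, classical consequence and the predicates `$\tau(\bar X)$ is provable'. This includes Cumulative Cut and Cautious Monotony for a binary turnstile.
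\item[$(ii)$] It is undecidable whether Cut is admissible in a given increasing calculus containing $\sigma$.
\end{itemize}
\end{theorem}

\begin{proof}
$(i)$ By the proof of Theorem \ref{decidable}, each atomic predicate is given by a computable finite set of types. Such predicates are effectively closed under Boolean operations. They are also closed under existential quantification: by Lemma \ref{generic}, a tuple extends to one of type $Q$ exactly when its type is the projection of $Q$.

$(ii)$ Take a deterministic two-counter machine without input, and let all backgrounds be $\top$. Use the counter rules of Proposition \ref{levelthree} on sequents $\s{Run}_q(U_1,U_2,T)$, where $T$ is a third counter that starts at $\bot$ and is incremented at every step. Add $\sigma$ and the rules
\begin{align*}
&\s{Pile}(D)&&\text{if }D\nvdash\bot,\text{ adding }\neg D,\\
&\s{Pile}(G\vee D)\Leftarrow\s{Pile}(G)&&\text{if }D\nvdash\bot\text{ and }D\vdash\neg G,\text{ adding }\neg D,
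\end{align*}
\[
\s{Der}(G,p_1)\Leftarrow\s{Pile}(G),\qquad\s{Der}(G,\neg p_1),\qquad\s{Der}(T,\bot)\Leftarrow\s{Run}_q(U_1,U_2,T).
\]
The succedents of the two premises of a Cut have the disjunction $\top$, and their conjunction is the succedent of the conclusion. So in a topmost Cut they are $p_1$ and $\neg p_1$, and the conclusion has the succedent $\bot$. In view of $\sigma$, Cut is admissible exactly when
\[
\s{Der}(D_1\vee\cdots\vee D_m,\bot)[\{\neg D_1,\ldots,\neg D_m\}]
\]
has a proof without Cut for all $m\geq1$ and all consistent, mutually inconsistent $D_1,\ldots,D_m$. Since the calculus is increasing, such a proof uses only the $D_i$ as units, and so describes a run of $m$ steps. Conversely, a run of $m$ steps keeps its counters at most $m$ and yields such a proof. Hence Cut is admissible exactly when the machine never halts.
\end{proof}

\subsection{Default and input/output logics}
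We end with the two directions proposed in \cite[Section 5]{PS} that were mentioned in the Introduction.

\begin{example}[Constrained and disjunctive output]
Let $\mathit{out}$ be any of the four input/output operations of \cite{MT00}, with or without throughput. A formula $A$ is a credulous constrained output of a finite set $N$, for the input $G$ and the constraint $C$, exactly when some $N'\subseteq N$ has $A\in\mathit{out}(N',G)$ and $\mathit{out}(N',G)$ consistent with $C$ \cite{MT01}. This logic is extensional and semimonotonic, and trying all subsets $N'$ decides its tables in exponential time. By Theorem \ref{main}$(ii)$ it has a finite increasing calculus that is adequate for all $G$, $C$ and $A$. This covers the operations that reason by cases. The same argument applies to the modified credulous consequence used in \cite{PS}, for any fixed bound on the number of justifications of a default.
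\end{example}

\begin{example}[Priorities and skepticism]
A logic in which a new norm can cancel a consequence is presented by no calculus, even with selective rules. One piece of negative information is enough to remove this obstacle. Suppose that $\nc$ is extensional and $\Tab(\nc)$ is in $\EXP$. Extend the query by $r+1$ formulas of $F_n$ that encode a number $m$, and accept a table if $N'\nc\bar A$ for some $N'\subseteq N$ with $|N'|=m$. This set of tables is monotone and in $\EXP$, so an increasing calculus defines it by Proposition \ref{leveltwo}. For $m=|N|$ it gives the original verdict. In this sense, the only hypothesis that a proof needs is that there are no further norms.
\end{example}

\section{Concluding remarks}\label{end}

For finite schematic calculi over classical logic, with equivalent formulas identified, we have characterized the logics obtained by checking constraints at the root, by checking them everywhere, and by allowing their selective removal. The results also give a design criterion. Rules that add constraints, or that drop all constraints with a given label, can be combined freely without losing decidability. Rules that remove a chosen constraint need a separate argument.

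Theorem \ref{main} concerns expressive power. The calculi it produces simulate machines, and we do not claim that they are convenient or that their proofs are short. It would be valuable to characterize the logics that have calculi with proofs of polynomial size, or with a subformula property. Our lower bounds concern classes of rules, and they leave open the complexity of the particular rules $dp$, $qw$ and $pe$ over a fixed normative system. We have also not determined what regular calculi can present when they are not given a list of the atoms.

Finally, the decision procedure rests on Lemma \ref{generic}, which uses the functional completeness of classical logic. Whether regular calculi remain decidable over $\mathbf{FDE}$, the non-classical base suggested in \cite{PS}, is a natural next question.

\end{document}
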